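# On the set covering polytope: What branch-and-cut can prove with coefficients in {0, …, k} on decomposable instances

Claude

*Autonomous unpublished manuscript*

Balas and Ng, and later Sánchez-García, Sobrón and Vitoriano, studied the valid inequalities of the set covering polytope that have small coefficients. We determine how much such coefficients can prove inside branch-and-cut. We consider instances with $n$ columns and costs in $[0,1]$ that split into blocks of bounded size after $q$ columns are deleted. Let $z_k$ be the linear programming bound given by all valid inequalities with coefficients in $\{0,\dots,k\}$, and fix $k$ and $\varepsilon>0$. Then $O(n)$ Chvátal–Gomory cuts with these coefficients prove the bound $z_k-q-\varepsilon n$, while proving $z_k+q+\varepsilon n$ takes $2^{n^{\Omega(1)}}$ nodes. The lower bound allows branching on variables, and it allows split and knapsack cuts of any rank and density, derived with the help of the objective cutoff. The threshold is the same for every set of $k+1$ consecutive coefficients that contains 0.

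**Keywords:** set covering, cutting planes, branch-and-cut, small coefficients, proof complexity

## 1. Introduction

Given a 0–1 matrix $A$ with $n$ columns, a *cover* is a vector $x\in\{0,1\}^n$ with $Ax\ge 1$. The set covering problem asks for a cover of least cost $fx$. We write $P_I(A)$ for the convex hull of the covers, and put

$$P(A)=\{x\in[0,1]^n \mid Ax\ge 1\}.$$

Throughout, every row has at least two ones, which says that $P_I(A)$ is full dimensional. Thus any 0–1 vector with at most one zero is a cover.

For $k\ge1$, let $P_k(A)$ consist of the points of $[0,1]^n$ that satisfy every valid inequality $ax\ge\beta$ of $P_I(A)$ with $a\in\{0,\dots,k\}^n$. The right-hand side is unrestricted. Put

$$z_k=\min\{fx\mid x\in P_k(A)\}.$$

Facets with coefficients in $\{0,1\}$ were studied by Cornuéjols and Sassano [8]. Balas and Ng [1] characterized those with right-hand side 2. Sánchez-García, Sobrón and Vitoriano [17] treated right-hand side 3, and proposed these inequalities and their analogues with larger coefficients as cuts. Bienstock and Zuckerberg [3] showed how to enforce, in polynomial time, all the nonnegative integer valid inequalities with a fixed right-hand side.

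These works lead to the question of what bound an algorithm can reach when its cuts have coefficients in $\{0,\dots,k\}$. If it only adds valid inequalities, it cannot pass $z_k$. But an algorithm also branches, and it derives cuts from the cutoff $fx\le\theta$. Such cuts need not be valid for $P_I(A)$, and they can be rounded again and again. Repeated rounding can be unexpectedly strong, as Dadush and Tiwari [9] and Fleming et al. [11] showed for large coefficients.

The classical lower bounds for cutting plane proofs [5, 10, 15] concern specially constructed instances and do not distinguish one constant bound on the coefficients from another. Galesi, Pudlák and Thapen [12] studied proofs with constant coefficients and separated them from general proofs in terms of memory. De Rezende et al. [16] separated polynomial from unrestricted coefficients when length and memory are bounded together. Basu et al. [2] proved lower bounds for variable branching on disjoint copies of a triangle, and studied the effect of sparsity.

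Here we answer the question, up to a small additive error, for *every* instance that decomposes into bounded blocks after a few columns are deleted. Short proofs reach $z_k$ and no more. The class includes disjoint copies of any instance, banded matrices, and planar instances of bounded degree. We also find that only the *length* of the coefficient range matters. Negative coefficients add nothing to $P_k(A)$ as valid inequalities. Yet with the cutoff, coefficients in $\{-k,\dots,k\}$ reach exactly $z_{2k}$.

Section 2 states the theorem and gives the short proofs. Section 3 builds, near any point of $P_k(A)$, a polytope that no cut from a given list can reduce. Section 4 deduces the lower bound.

## 2. Refutations with coefficients in an interval

From now on, $I$ is a set of $k+1$ consecutive integers containing 0.

**Definition 2.1.** Let $P\subseteq[0,1]^n$ be a polytope. An inequality $ax\ge\beta$ with $a\in\mathbb Z^n$ is a **cut** for $P$ if one of the following holds.

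- (C1) It is valid for $P_I(A)$.
- (C2) It holds for all 0–1 solutions of some single inequality that is valid for $P$.
- (C3) For some $\pi\in\mathbb Z^n$, it holds for all $x\in P$ with $\pi x\in\mathbb Z$.

Rule (C2) gives the knapsack, or aggregation, cuts [4]. Rule (C3) includes all split cuts. The auxiliary inequality in (C2) and the vector $\pi$ in (C3) may have arbitrary coefficients. A *Chvátal–Gomory cut* has integer $\beta$ and satisfies $ax>\beta-1$ on $P$. It is a case of (C3).

**Definition 2.2.** An **$I$-refutation of $\theta$** is a rooted tree of polytopes with root $\{x\in P(A)\mid fx\le\theta\}$ and with empty leaves. Each inner node has either one child, obtained by adding a cut $ax\ge\beta$ with $a\in I^n$, or two children, obtained by fixing a variable to 0 and to 1.

Such a tree proves that every cover costs more than $\theta$.

**Definition 2.3.** The matrix $A$ is **$(d,q)$-decomposable** if deleting at most $q$ columns, and the rows they cover, leaves a block diagonal matrix whose blocks $A_i$ have at most $d$ columns each. A block may have no rows.

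We write $x^i$ for the part of a vector $x$ in block $i$.

**Theorem 2.1.** For all integers $k,d\ge1$ and all $0<\varepsilon\le1$ there are $\delta>0$ and $n_0$ with the following property. Let $A$ be $(d,q)$-decomposable with $n\ge n_0$ columns, and let $f\in[0,1]^n$.

(i) If $\theta\le z_k-q-\varepsilon n$, then $\theta$ has an $I$-refutation that consists of $O(n^2)$ Chvátal–Gomory cuts. For $I=\{0,\dots,k\}$, $O(n)$ cuts suffice. The constants depend only on $k,d,\varepsilon$.

(ii) If $\theta\ge z_k+q+\varepsilon n$, then every $I$-refutation of $\theta$ has at least $2^{n^\delta}$ nodes.

For $u\ge 0$, let $\beta(u)$ be the minimum of $ux$ over all covers.

**Lemma 2.1.**

(a) If $p\in P_k(A)$ and $b\in\{-k,\dots,k\}^n$, then some cover $x$ has $bx\ge bp$.

(b) Let $A$ be decomposed as in definition 2.3. If $p\in P_k(A)$, then $p^i\in P_k(A_i)$ for every $i$. The converse holds when $p$ equals 1 on the deleted columns.

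**Proof.** (a) Let $b^-$ be the negative part of $b$. Take a cover that minimizes $b^-x$, and raise it to 1 outside the support of $b^-$. Then $b^-x\le b^-p$, and so $bx\ge bp$.

(b) Covers of $A$ restrict to covers of the blocks. Covers of the blocks extend, by ones, to a cover of $A$. So $\beta(u^i)$ is the same for $A_i$ and for $A$. Also, $\beta(u)$ is at most $\sum_i\beta(u^i)$ plus the sum of $u$ over the deleted columns. Both claims follow. □

The next lemma is the averaging argument of Chvátal [6], with an extra term $cx$ carried along.

**Lemma 2.2.** Let $cx\ge\gamma$ be an integer inequality valid for $P\subseteq P(A)$, and let $u\ge0$ be an integer vector. The inequalities

$$(c+v)x\ge\gamma+\beta(v),\qquad 0\le v\le u,\ v \text{ integer},$$

can be added to $P$ as Chvátal–Gomory cuts, in order of increasing $\|v\|_1$.

**Proof.** The case $\beta(v)=0$ is clear. Otherwise the support $S$ of $v$ contains a row, so $\sum_{j\in S}x_j\ge1$ on $P$. Add to this the inequalities already obtained for $v-e_j$, $j\in S$. Since $\beta(v-e_j)\ge\beta(v)-1$, we get

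$$|S|\,(c+v)x\ge|S|\,(\gamma+\beta(v)-1)+1.$$

Now divide by $|S|$ and round. □

**Proof of theorem 2.1(i).** Let $x$ lie in the root polytope. Let $\nu_i\ge0$ be the maximum of $\beta(u^i)-u^ix^i$ over all $u^i$ with entries in $\{0,\dots,k\}$.

Raise each entry of $x^i$ by $\nu_i$, stopping at 1. For any such $u^i$, either its whole support is now at 1, or $u^ix^i$ has grown by at least $\nu_i$. So the raised block lies in $P_k(A_i)$. Setting the deleted columns to 1 gives a point of $P_k(A)$ of cost at most $\theta+q+d\sum_i\nu_i$. Hence

$$\sum_i\nu_i\ge\varepsilon n/d.\tag{2.1}$$

For $I=\{0,\dots,k\}$, lemma 2.2 with $c=0$ derives all the block inequalities in at most $(k+1)^dn$ cuts. By (2.1), no point is left.

For general $I$, let every entry of $c$ equal $\min I$. Consider the vectors $u\in\{0,\dots,k\}^n$ that vanish on the deleted columns. By (2.1), the halfspaces

$$ux\ge\sum_i\beta(u^i)-\varepsilon n/(2d)$$

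have no common point in the root polytope. By Helly's theorem, this is already true of at most $n+1$ of them.

Suppose that $cx\ge\gamma$ is known. For each of these vectors $u$, apply lemma 2.2 block after block to derive $(c+u)x\ge\gamma+\sum_i\beta(u^i)$. This takes $O(n^2)$ cuts in all, with coefficients in $I$. Every remaining point has $cx>\gamma+\varepsilon n/(2d)$, so one more cut increases $\gamma$ by at least $\varepsilon n/(2d)$. We start with $\gamma=-kn$, and $cx\le0$ always holds. Therefore $O(1)$ repetitions empty the polytope. □

Carrying the term $cx$ is a variant of Schrijver's way of lifting cuts from a face [18].

## 3. Polytopes that resist a given list of cuts

As in the rank bounds of Chvátal, Cook and Hartmann [7], we look for points that protect one another from cuts. Here the protection has to last through any number of rounds.

**Definition 3.1.** Let $K\subseteq[0,1]^n$ be a nonempty polytope, and let $F$ be the face on which $ax$ is largest. We call $K$ **stable for $a$** if both of the following hold.

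- (S1) Some point of $F$ is a convex combination of 0–1 vectors that all have the same value of $ax$.
- (S2) For every $\pi\in\mathbb Z^n$, some point $x\in F$ has $\pi x\in\mathbb Z$.

The vectors in (S1) need not be covers.

**Theorem 3.1.** For all $k,d\ge1$ and $0<\varepsilon\le1$ there are $\delta>0$ and $n_0$ with the following property. Let $A$ be block diagonal, with $n\ge n_0$ columns and at most $d$ columns per block. Let $p^*\in P_k(A)$, and let $\mathcal A\subseteq I^n$ have at most $\exp(n^\delta)$ members. Then some nonempty polytope $K\subseteq P_k(A)$ is stable for every $a\in\mathcal A$ and satisfies $\|p-p^*\|_1\le\varepsilon n$ for all $p\in K$.

The polytope will be the convex hull of one piece $K_c$ for each dense $c\in\mathcal A$ and one further piece for the sparse vectors. The piece $K_c$ serves the vectors that differ from a multiple of $c$ in few columns. It does so by replacing the blocks that contain those columns by covers.

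The difficulty is to ensure that no other vector attains its maximum on $K_c$. A small set of columns, tilted in the direction of $c$, gives a slight margin. But the replacements can gain much more than this margin. A potential function, averaged over many separated scales, accounts for that gain.

### 3.1. Constants and columns

Put

$$\alpha=\frac{\varepsilon}{6d},\qquad \sigma=\frac{\alpha^3}{(8dk^2)^2},\qquad \tau=\frac1{2k}\sqrt{\frac{\alpha\sigma n}{2d}}.$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k,d,\varepsilon$. We choose an integer $R$ that is large in terms of these three, and put

$$\eta=1/R,\qquad \delta=1/(12R+8),\qquad H=n^{2\delta}.$$

Thus $H^{3R+2}=\sqrt n$. Finally, $n$ is large in terms of $R$, and $o(\cdot)$ refers to $n\to\infty$ with $R$ fixed.

We use two facts from Hoeffding [13].

- If $|X|\le\rho$, then $\ln\mathbb E e^{X}\le\mathbb EX+\rho^2/2$.
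- A sum of at most $s$ independent terms of size $O(1)$ deviates from its mean by more than $x$ with probability at most $2\exp(-\Omega(x^2/s))$.

We apply the second fact either with $x=\Omega(\eta s)$ and $s\ge H$, or with $x=\Omega(n^{2/3})$ and $s\le n$. There will be at most $\exp(3n^\delta)$ events, so all these deviations can be avoided at once.

Let $\Lambda=\{m/m'\mid 1\le m,m'\le k\}$. Call $a\in\mathcal A$ **wide** if it has more than $\sigma n$ nonzero entries.

Independently, make each block a *tilt block* with probability $\alpha$, a *buffer block* with probability $\eta$, and a *main block* otherwise. In each tilt or buffer block choose one column uniformly. The chosen columns form the sets $T$ and $B$, respectively. The other columns of these blocks are *fixed* at 1. Any values in $[0,1]$ on $T\cup B$ then keep these blocks in $P_I(A_i)$.

We fix an outcome such that

$$\frac{\alpha|S|}{2d}\le|S\cap T|\le2\alpha|S|,\qquad \frac{\eta|S|}{2d}\le|S\cap B|\le2\eta|S|\tag{3.1}$$

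for every set $S$ with $|S|\ge H$ that has one of three forms: the set of all columns, $\{j\mid c_j=m\}$, or $\{j\mid a_j\ne\lambda c_j\}$. Here $a,c\in\mathcal A$, $m\in I$ and $\lambda\in\Lambda\cup\{0\}$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean product and norm *on the columns of $T$*. By (3.1), a wide vector $c$ has $\|c\|\ge2k\tau$. Define

$$\Delta(a,c)=\min_{\lambda\in\Lambda}|\{j\mid a_j\ne\lambda c_j\}|.$$

**Lemma 3.1.** There is $\kappa>0$, depending only on $k,d,\varepsilon$, such that all wide $a,c$ with $\Delta(a,c)\ge H$ satisfy

$$\tau\langle a,c\rangle/\|c\|\le\tau\|a\|-\kappa\,\Delta(a,c).$$

**Proof.** With $\mu=\|a\|/\|c\|$,

$$\tau\|a\|-\tau\frac{\langle a,c\rangle}{\|c\|}=\frac{\tau}{2\|a\|}\,\|a-\mu c\|^2,$$

and $\tau/\|a\|=\Omega(1)$.

Let $\lambda$ be a member of $\Lambda\cup\{0\}$ nearest to $\mu$. Distinct fractions with denominators at most $k$ differ by at least $1/k^2$. Hence $|a_j-\mu c_j|\ge1/(2k^2)$ whenever $a_j\ne\lambda c_j$. There are at least $\Delta(a,c)$ such columns if $\lambda\neq0$, and more than $\sigma n\ge\sigma\Delta(a,c)$ if $\lambda=0$. Now apply (3.1). □

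### 3.2. The potential

A *main vector* $y$ is indexed by the columns of the main blocks, and $ay$ denotes the product over those columns. Let $\mathcal Y$ be the set of main vectors obtained from $p^*$ by replacing at most $\alpha n+1$ main blocks by covers. For $b\in\mathbb R^n$ put

$$h(b)=\max_{y\in\mathcal Y}by,\qquad G_i(b^i)=\max\{b^ix\mid x\text{ a cover of }A_i\},\qquad G(b)=\sum_{i\text{ main}}G_i(b^i).$$

Let $y(b)\in\mathcal Y$ attain $h(b)$. Both $h$ and $G$ are positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. Applying lemma 2.1(a) to the blocks of $y(a)$ gives

$$h(a)\le h(u)+G(a-u)\qquad(a,u\in I^n).\tag{3.2}$$

Let $\mathcal U$ consist of all vectors obtained from a member of $\mathcal A$ by applying one map $I\to I$ to every entry. This set contains $\mathcal A$, is closed under such maps, and has at most $e^{H/2}$ members.

For nonzero $u\in I^n$, let $r(u)$ be the number of reals $\mu>0$ with $\mu u\in I^n$. Then $1\le r(u)\le k$, and $r$ is constant along rays. Put

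$$r(0)=k+1,\qquad \Gamma=2+6k/\eta,\qquad H'=2\Gamma^{k+1}H.$$

For $b\in\mathbb R^n$ and $t>0$ define

$$\phi_b(u)=h(u)+G(b-u)+\eta\|b-u\|_1,$$

$$Z(b,t)=\sum_{u\in\mathcal U}\exp\!\big(H\Gamma^{r(u)}-\phi_b(u)/t\big),\qquad V(b,t)=-t\ln Z(b,t).$$

Let $\mathbb P_{b,t}$ be the distribution on $\mathcal U$ proportional to the terms of $Z(b,t)$, and let $\mathbb E_{b,t}$ be its expectation. The weights $H\Gamma^{r(u)}$ serve to make $V$ nearly homogeneous.

**Lemma 3.2.**

(a) For every $b$, the function $V(b,t)$ is $H'$-Lipschitz in $t$.

(b) For $a\in\mathcal A$, we have $h(a)-tH'\le V(a,t)\le h(a)$ and $\mathbb E_{a,t}\|a-u\|_1\le tH'/\eta$.

(c) Let $a\in\mathcal A$ and $\mu\in\Lambda$, and suppose that $\mu a_j\in I$ for all but at most $s$ columns. Put $\zeta=\exp(3ks/t-H/2)$. Then

$$\mathbb P_{a,t}(\mu u\notin I^n)\le\zeta,\qquad V(a,t)\ge V(\mu a,\mu t)/\mu-t\ln(1+\zeta).$$

**Proof.** By the Gibbs variational formula, $V(b,t)$ is the minimum, over distributions $\omega$ on $\mathcal U$, of

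$$\mathbb E_\omega\phi_b(u)+t\,\mathbb E_\omega\big[\ln\omega(u)-H\Gamma^{r(u)}\big].$$

The minimum is attained at $\mathbb P_{b,t}$. The coefficient of $t$ lies in $[-H',0]$, which gives (a). By (3.2),

$$\phi_a(u)\ge h(a)+\eta\|a-u\|_1,\tag{3.3}$$

with equality at $u=a$. This gives (b).

For (c), call $u$ *good* if $\mu u\in I^n$, and *bad* otherwise. Let $u^\circ$ be $u$ with every entry such that $\mu u_j\notin I$ replaced by 0. Then $u^\circ$ is a good member of $\mathcal U$. If $u$ is bad, then $r(u^\circ)>r(u)$, because $u^\circ$ admits the multiplier $\mu$ as well as every multiplier that $u$ admits.

The terms of $Z(a,t)$ are proportional to $e^{\psi(u)}$, where

$$\psi(u)=H\Gamma^{r(u)}-(\phi_a(u)-h(a))/t.$$

Let $u$ be bad and put $D=\|a-u\|_1$. We have $\|u-u^\circ\|_1\le k(D+s)$, and $\phi_a$ is 3-Lipschitz. There are two cases.

- If $\eta D/t\le2H\Gamma^{r(u)}$, then
$$\psi(u^\circ)-\psi(u)\ge H\Gamma^{r(u)}(\Gamma-1-6k/\eta)-3ks/t\ge H-3ks/t.$$
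- Otherwise (3.3) gives $\psi(u)\le-H$, while $\psi(a^\circ)\ge-3ks/t$.

In both cases the term of $u$ is at most $e^{3ks/t-H}$ times a good term. So the sum of the bad terms is at most $\zeta$ times the sum of the good ones. This proves the first claim.

If $u$ is good, then $\mu u\in\mathcal U$, and the term of $u$ in $Z(a,t)$ equals the term of $\mu u$ in $Z(\mu a,\mu t)$. Hence $Z(a,t)\le(1+\zeta)Z(\mu a,\mu t)$. □

For wide $a$ and *levels* $\ell=1,\dots,R$, put

$$t_\ell(a)=H^{3\ell}\|a\|_1/n,\qquad V_\ell(a)=V(a,t_\ell(a)),\qquad \bar V(a)=\frac1R\sum_{\ell=1}^RV_\ell(a).$$

Then $\sigma H^{3\ell}\le t_\ell(a)\le kH^{3\ell}$, and lemma 3.2(b) gives

$$|\bar V(a)-h(a)|\le\sqrt n.\tag{3.4}$$

Fix a wide vector $c$, and write $\mathbb E_\ell$ for $\mathbb E_{c,t_\ell(c)}$. Each $u\in\mathcal U$ defines a main vector $y^u$ block by block.

- If $u^i\ne c^i$, block $i$ is **frozen** at a cover that maximizes $(c^i-u^i)x$.
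- If $u^i=c^i$, block $i$ is **free** and has the value $y(c)^i$.

For $v\in\mathbb R^n$, put $X(u)=vy^u$. Let $X^+(u)\ge X(u)$ be the largest value of this product when each free block may range over $P_k(A_i)$. Both quantities are sums over blocks.

**Lemma 3.3.** Let $a,c$ be wide, let $\lambda\in\Lambda$, and suppose that $v=a-\lambda c$ has $s\ge H$ nonzero entries. Then

$$\frac1R\sum_{\ell=1}^R\mathbb E_\ell X\le\bar V(a)-\lambda\bar V(c)+O(\eta s).$$

If $s\le\eta H^3$, the same holds with $X^+$ in place of $X$.

**Proof.** Put $b=a/\lambda$, so that $\|b-c\|_1=O(s)$. Call level $\ell$ *high* if $s\le\eta H^{3\ell}$, and *low* if $s\ge H^{3\ell+2}$. At most one level is neither.

Fix $\ell$ and put $t=t_\ell(c)$. We have $|t_\ell(a)/\lambda-t|=O(H^{3\ell}s/n)$. Lemma 3.2(c) with $\mu=1/\lambda$, followed by lemma 3.2(a), gives

$$V_\ell(a)\ge\lambda V(b,t)-t_\ell(a)\ln(1+\zeta)-o(s).\tag{3.5}$$

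The term $t_\ell(a)\ln(1+\zeta)$ is always at most $3ks+1$. At a high level $\zeta\le e^{-H/4}$, and the term is at most 1. Moreover,

$$V(b,t)-V(c,t)=-t\ln\mathbb E_\ell\exp\!\big(-(\phi_b(u)-\phi_c(u))/t\big),\tag{3.6}$$

where $|\phi_b(u)-\phi_c(u)|=O(s)$.

*High levels.* Here $s^2/t=O(\eta s)$. So (3.5), (3.6) and the first Hoeffding inequality give

$$V_\ell(a)-\lambda V_\ell(c)\ge\lambda\,\mathbb E_\ell[G(b-u)-G(c-u)]-O(\eta s).$$

We claim that

$$X^+(u)\le\lambda[G(b-u)-G(c-u)]\qquad\text{whenever }\lambda u\in I^n.\tag{3.7}$$

A block frozen at $x$ contributes

$$v^ix=\lambda\big[(b^i-u^i)x-G_i(c^i-u^i)\big]\le\lambda\big[G_i(b^i-u^i)-G_i(c^i-u^i)\big].$$

In a free block, $G_i(c^i-u^i)=0$, and $v^i=a^i-\lambda u^i$ has entries in $\{-k,\dots,k\}$. By lemma 2.1(a), this block contributes at most $G_i(v^i)=\lambda G_i(b^i-u^i)$. This proves (3.7).

By lemma 3.2(c), applied to $c$ with $\mu=\lambda$, the condition in (3.7) fails with probability at most $e^{-H/4}$. Both sides of (3.7) are always $O(s)$ in absolute value. Hence

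$$\mathbb E_\ell X^+\le V_\ell(a)-\lambda V_\ell(c)+O(\eta s).$$

*Low levels.* The vectors $y^u$ and $y(c)$ differ in at most $\|c-u\|_1$ blocks. All the error terms of lemma 3.2(b) are $o(s)$ at a low level. Therefore

$$\mathbb E_\ell X\le v\,y(c)+o(s)\le h(a)-\lambda h(c)+o(s)\le V_\ell(a)-\lambda V_\ell(c)+o(s).$$

*The remaining level.* Here $|X|=O(s)$, and (3.5) and (3.6) give $V_\ell(a)-\lambda V_\ell(c)\ge-O(s)$. This level has weight $1/R=\eta$ in the average.

Averaging over the levels proves the first statement. If $s\le\eta H^3$, every level is high, which proves the second. □

### 3.3. The pieces

Let $L(a)$ be the sum of $a$ over the fixed columns, plus half its sum over $T\cup B$. For wide $a$, define the target value

$$g(a)=L(a)+\tau\|a\|+\bar V(a).$$

For each wide $c$ we choose a random base point $p_c$, making all choices independently.

- The fixed columns equal 1, and the columns of $B$ equal $1/2$.
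- A column $j\in T$ equals 1 with probability $1/2+\tau c_j/\|c\|$, and equals 0 otherwise.
- Each main block draws its own uniform level $\ell$ and its own $u$ from $\mathbb P_{c,t_\ell(c)}$. It takes its value, and its status as frozen or free, from $y^u$.

The expected number of frozen blocks is at most $\sqrt n$, by lemma 3.2(b). By concentration, (3.4), and lemmas 3.1 and 3.3, we can fix base points with the following properties.

**(B1)** At most $n^{2/3}$ blocks of $p_c$ are frozen, and $|cp_c-g(c)|=O(n^{2/3})$.

**(B2)** Let $a$ be wide with $s=\Delta(a,c)\ge H$. Let $\lambda$ attain this minimum, and put $v=a-\lambda c$. Then

$$vp_c\le g(a)-\lambda g(c)-\kappa s+O(\eta s).$$

If $s\le\eta H^3$, this remains true when the free blocks are replaced by arbitrary points of their polytopes $P_k(A_i)$.

Indeed, the columns outside the main blocks contribute to $vp_c$ a mean of

$$L(v)+\tau\langle v,c\rangle/\|c\|\le L(a)+\tau\|a\|-\lambda\big(L(c)+\tau\|c\|\big)-\kappa s.$$

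Lemma 3.3 bounds the mean contribution of the main blocks, in both versions. Each sum has at most $s$ nonconstant terms.

Next put $N_m=\{j\mid c_j=m\}$. The $k+1$ intervals $(\eta w,\,w/\eta^2]$ with $w=H\eta^{-3j}$, $0\le j\le k$, are disjoint. So we can choose such a $w=w(c)$ whose interval contains none of the $k$ numbers $|N_m|$ with $m\ne0$.

For $m\neq 0$, call the class $N_m$ and its columns *rare* if $|N_m|\le\eta w$, and *frequent* otherwise. A largest class $N_{m^*}$ with $m^*\ne0$ has at least $\sigma n/k$ columns, so it is frequent.

Write $p(S)=\sum_{j\in S}p_j$. For each frequent class other than $N_{m^*}$, choose an integer $n_m$ within 1 of $p_c(N_m)$. Then choose an integer $n_{m^*}$ such that

$$\Big|\sum_{N_m\text{ frequent}}m\,n_m+\sum_{j\text{ rare}}c_j\tilde p_j-g(c)\Big|\le k,\tag{3.8}$$

where $\tilde p$ is $p_c$ with all free blocks and all columns of $B$ set to 1. By (B1), $n_{m^*}$ is within $O(n^{2/3})$ of $p_c(N_{m^*})$.

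A **unit** is a free block or a column of $B$. To *assign* a unit is to set the block to a cover, or the column to 0 or 1.

**Definition 3.2.** The piece $K_c$ consists of all points $p$ obtained from $p_c$ in two steps. First, assign at most $2w+2$ units, including every unit that contains a rare column. Then give the unassigned columns of $B$ any values in $[0,1]$ such that

$$p(N_m)=n_m\quad\text{for every frequent class }N_m.\tag{3.9}$$

*Every assignment allowed in the first step can be completed in the second.* To see this, note that a frequent class contains at least $w/(2d\eta)$ columns of $B$, by (3.1). Each unassigned one can move by $1/2$ in either direction. For $m\ne m^*$ the correction needed is $O(w)$, which is available because $\eta$ is small. For $m^*$ the correction is $O(n^{2/3})$, and there are $\Omega(\eta n)$ columns to absorb it.

By (3.8) and (3.9),

$$cp\le g(c)+O(\eta w)\ \text{ for all }p\in K_c,\qquad cp\ge g(c)-k\ \text{ for some }p\in K_c.\tag{3.10}$$

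For the second statement, assign ones to the units that contain rare columns.

**Lemma 3.4.** If $a,c$ are wide and $\Delta(a,c)>w(c)$, then $ap<g(a)-k$ for every $p\in K_c$.

**Proof.** Take $s,\lambda,v$ as in (B2). We show that the bound in (B2) also holds for $vp$.

By (3.1), changing the columns of $B$ changes $vp_c$ by $O(\eta s)$. If $s\ge w/\eta$, the assigned blocks change it by $O(w)=O(\eta s)$. If $s<w/\eta$, then $s\le\eta H^3$, and the second part of (B2) covers the assigned blocks.

Together with (3.10), this gives

$$ap=\lambda cp+vp\le g(a)-\kappa s+O(\eta s).$$

Since $\kappa$ does not depend on $\eta$, we may take $\eta$ so small that the right side is at most $g(a)-\kappa s/2$. As $s\ge H$, this is less than $g(a)-k$. □

One more piece is needed. By a uniform random choice, fix $\xi\in\{0,1\}^{T\cup B}$ such that

$$\Big|\sum_{j\in T\cup B}a_j(\xi_j-\tfrac12)\Big|\le n^{2/3}\qquad\text{for all }a\in\mathcal A.$$

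Let $K_0$ consist of the points whose fixed columns equal 1, whose main part lies in $\mathcal Y$, and whose part on $T\cup B$ is a 0–1 vector differing from $\xi$ in at most $\sigma n$ places.

### 3.4. Proof of theorem 3.1

Let $K$ be the convex hull of $K_0$ and all the pieces $K_c$. It is a nonempty polytope. Every block of every point lies in $P_k(A_i)$, so $K\subseteq P_k(A)$. A point of a piece differs from $p^*$ in at most

$$d(2\alpha+2\eta)n+d\alpha n+o(n)\le\varepsilon n$$

columns. This gives the distance bound.

Let $a\in\mathcal A$. We first show that one of two cases occurs.

1. The vector $a$ has at most $\alpha n$ nonzero entries, and its maximum over $K$ is attained on $K_0$.
2. Its maximum is attained on a piece $K_c$ with $\Delta(a,c)\le w(c)$.

Suppose that $a$ is not wide. Then $K_0$ contains a point with the best value in every column of $T\cup B$ in the support of $a$, and with a best cover in every main block that meets this support. By lemma 2.1(a), this point is optimal over $K$. So case 1 holds.

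Suppose that $a$ is wide. By (3.10), its maximum is at least $g(a)-k$. Lemma 3.4 then excludes every $K_c$ with $\Delta(a,c)>w(c)$. On $K_0$ we have

$$ap\le L(a)+h(a)+k\sigma n+n^{2/3}.$$

If $a$ has more than $\alpha n$ nonzero entries, then (3.1) and the choice of $\sigma$ give $\tau\|a\|\ge2k\sigma n$. By (3.4), $K_0$ is then excluded too. So one of the two cases holds.

For (S2) we use the following observation. If the values of $\pi x$ at two optimal points differ by a nonzero integer, then the segment between them contains an optimal point with $\pi x\in\mathbb Z$.

*Case 1.* Take an optimal point of $K_0$. Put a best cover in each main block that meets the support of $a$, and put $p^*$ in the other main blocks. The resulting point $p$ lies in $K_0$ and is still optimal. It is integer on the support of $a$, which gives (S1).

If $\pi$ vanishes on the blocks set to $p^*$, then $\pi p\in\mathbb Z$. Otherwise $\pi_j\ne0$ for a column $j$ of such a block. Replace that block by all ones, or by all ones except in column $j$. This gives two optimal points of $K_0$ that differ by $e_j$. So (S2) holds.

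*Case 2.* Let $\lambda$ attain $\Delta(a,c)$, and put $S=\{j\mid a_j\ne\lambda c_j\}$. Every frequent class $N_m$ has a column outside $S$, so $\lambda m\in I$. Define $\hat a_j=\lambda c_j$ on the frequent columns, and $\hat a_j=0$ elsewhere.

By (3.9), $\hat ap$ is constant on $K_c$. The vector $a-\hat a$ has entries in $\{-k,\dots,k\}$, and it is supported on $S$ and the rare columns. At most $w+k\eta w\le2w$ units meet these columns. Assign each of these units so as to maximize $a-\hat a$. By lemma 2.1(a), *every* point of $K_c$ that extends this assignment is optimal. Let $p$ be one of them.

Call the columns of the other units *loose*. All columns of $p$ that are not loose are integer. Keep those columns, and let the loose ones range over $[0,1]$ subject to (3.9). The classes are disjoint and their sums are integers, so this defines an integral polytope. It contains $p$, and $ax$ is constant on it. This proves (S1).

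Let $j$ be a loose column. We may still assign two more units. Assign the unit of $j$ either all ones, or all ones except in column $j$.

- If $c_j=0$, the same completion works for both choices. We get two optimal points that differ by $e_j$.
- If $c_j\neq0$, then $j$ is frequent. Let $j'\ne j$ be any loose column of $B$ in the same class, and assign it the value opposite to that of column $j$. We get two optimal points that differ by $e_j-e_{j'}$.

Thus (S2) holds for $\pi$, unless $\pi$ vanishes on the loose columns with $c_j=0$ and is constant on the loose columns of each frequent class. In that event (3.9) gives $\pi p\in\mathbb Z$. □

## 4. The lower bound and its consequences

**Proof of theorem 2.1(ii).** If $q\ge(1-\varepsilon)n$, then $\theta\ge n$. The all-ones cover then shows that no refutation exists. So assume $q<(1-\varepsilon)n$.

Let $\delta'$ be the exponent that theorem 3.1 gives for $k,d,\varepsilon/2$, and put $\delta=\delta'/2$. Suppose that some $I$-refutation has fewer than $2^{n^\delta}$ nodes.

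Set the deleted columns to 1, and walk from the root to a leaf. At a branching on a column that already has a value, follow that value. At any other branching, enter the smaller subtree and set the other columns of that block to 1. The block then holds a cover. Each step of the second kind halves the number of nodes, so at most $n^\delta$ blocks receive values.

The other blocks have $n'\ge\varepsilon n/2$ columns in all. Let $p^*$ be the restriction to these blocks of a cheapest point of $P_k(A)$. Let $\mathcal A$ consist of the restrictions of the vectors $-a$, for all cuts $ax\ge\beta$ on the path. For large $n$ we have $|\mathcal A|\le\exp((n')^{\delta'})$.

By lemma 2.1(b), we may apply theorem 3.1 with the interval $-I$. Extend the resulting polytope by the 0–1 values already chosen. We obtain a nonempty polytope $K\subseteq P_k(A)$ that is stable for each of the vectors $-a$. Its points cost at most

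$$z_k+q+dn^\delta+\varepsilon n/2\le\theta.$$

So $K$ lies in the root polytope, and it satisfies all the branching equations on the path.

Suppose that $K$ lies in a polytope $P$ on the path, and that the cut $ax\ge\beta$ is added to $P$. Let $F$ be the face of $K$ on which $ax$ is least.

- Under (C1), the cut holds on $P_k(A)$, by lemma 2.1(a).
- Under (C2), the point given by (S1) satisfies the auxiliary inequality. So does at least one of the 0–1 vectors of which it is a convex combination. That vector satisfies the cut, and it has the same value of $ax$ as $F$.
- Under (C3), the point of $F$ given by (S2) satisfies the cut.

In each case the cut holds on all of $K$. Hence $K$ lies in the leaf, which is empty. This is a contradiction. □

**Corollary 4.1.** Fix $k$ and any set covering instance with nonnegative costs and at least two ones per row. Let $z_k$ be its bound, and fix a real $\theta$. Consider $M$ disjoint copies of the instance, with $M\to\infty$.

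- If $\theta<z_k$, then $\theta M$ has $I$-refutations of polynomial size.
- If $\theta>z_k$, then every $I$-refutation of $\theta M$ has $2^{M^{\Omega(1)}}$ nodes.

**Proof.** By lemma 2.1(b), the copies have the bound $Mz_k$. Scale the costs into $[0,1]$, and apply theorem 2.1 with $q=0$ and a small $\varepsilon$. □

**Corollary 4.2.** Fix $k$ and $\varepsilon>0$, and let the costs lie in $[0,1]$. Suppose that one of the following holds.

- The ones of each row lie within a bounded number of consecutive columns.
- The row–column incidence graph is planar and has bounded degree.

Then, for large $n$, the value $z_k-\varepsilon n$ has $I$-refutations of polynomial size, while $z_k+\varepsilon n$ requires $2^{n^{\Omega(1)}}$ nodes.

**Proof.** It suffices to show that the matrix is $(d,\varepsilon n/2)$-decomposable for a constant $d$. In the first case, delete short windows of columns at large regular intervals.

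In the second case the graph has $O(n)$ vertices. By Lipton and Tarjan [14], removing $O(n/\sqrt d)$ of them leaves components with at most $d$ vertices. Delete the removed columns, and one column of each removed row. □

**Example 4.1.** Take columns $y,x_1,\dots,x_4$, the six rows $y+x_i+x_j\ge1$, and costs $(3,1,1,1,1)$. The inequality

$$3y+x_1+x_2+x_3+x_4\ge3$$

is a facet of the kind studied in [17]. It shows that $z_3=3$, which is the optimum.

Adding the four valid inequalities $2y+x_i+x_j+x_l\ge2$ gives $z_2\ge8/3$. Conversely, take a valid inequality with coefficients in $\{0,1,2\}$ and integer right-hand side $\beta\ge1$. Since $y$ alone is a cover, $\beta\le2$. Since any three $x_j$ form a cover, their four coefficients sum to at least $\beta+1$. So the point $y=0$, $x_j=2/3$ lies in $P_2(A)$, and $z_2=8/3$.

On many copies of this instance, short proofs with coefficients in $\{0,1,2\}$ approach $8/9$ of the optimum and cannot prove any larger fixed fraction. The same holds for coefficients in $\{-1,0,1\}$. One facet with coefficients in $\{0,1,2,3\}$ per copy closes the whole gap.

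**Example 4.2.** The loss can be any constant factor. Let $m\ge k$. Take a column $y$ of cost $m$ and $2m$ columns $x_j$ of cost 1. Each row consists of $y$ and some $m+1$ of the other columns, and all such rows are present. The optimum is $m$.

A valid inequality with coefficients in $\{0,\dots,k\}$ and $\beta>0$ has $\beta\le k$, and it involves at least $m+1$ of the $x_j$. So the point $y=0$, $x_j=k/(m+1)$ shows that $z_k<2k$. On $M$ copies the optimum is $mM$, but refuting even $2kM$ takes $2^{M^{\Omega(1)}}$ nodes.

## 5. Conclusions

On decomposable instances, the valid inequalities with coefficients in $\{0,\dots,k\}$ determine what short branch-and-cut proofs with those coefficients can achieve. Variable branching, dense cuts, high rank and the objective cutoff together gain at most the additive error of theorem 2.1. The descriptions sought in [1, 8, 17] therefore bear on much more than the root relaxation.

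The result has several limits. The numbers $k$ and $d$ are fixed, and the exponent $\delta$ is small and depends on $k$, $d$ and $\varepsilon$. We do not know its best value. Branching on general disjunctions is not covered. The lower bound has content only for weighted problems, because with unit costs $z_1$ is already the optimum. Finally, we do not know whether theorem 2.1(ii) holds, with error $\varepsilon n$, for all matrices with bounded row and column sums.
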